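\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Limits to Accelerating Parallel Tempering: A Sharp Query Bound for Trained Swap Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension $d$, parallel tempering typically needs inverse temperature spacings of order $d^{-1/2}$. The Quantile Tempering Algorithm (QuanTA) of Tawn and Roberts widens the spacings by transforming states during a swap, and later methods learn the transformation from the target. This paper determines how far that idea can go in a black-box setting. It considers every move that makes at most $m$ value and gradient queries and preserves the power-tempered laws of a class of smooth bimodal targets with well-conditioned modes. The move may use $d^b$ replicas and $d^b$ bits of parameters, trained with complete knowledge of the target. For each fixed $b\ge1$, and $m\le d^b$, a random family of such targets is constructed on which, with high probability, modes are exchanged across a spacing $\epsilon$ with probability at most $2\Phi(-c\,\epsilon\sqrt{d/m})+o(1)$. When the family is built on a Gaussian mixture, the bound is attained, constant included, for every fixed even $m$. The case $m=2$ is QuanTA, which on this family therefore has the asymptotically largest squared jumping distance per query of all such moves. A companion bound shows that each additional effective sample of the mode weights costs at least order $d$ queries, even after training.
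\end{abstract}

\section{Introduction}

Suppose that samples are required from a multimodal density $\pi\propto e^{-H}$ in high dimension $d$. Parallel tempering (PT), \cite{Geyer}, runs one chain for each of several powers $\pi^\beta$ and lets neighbouring chains swap states. Hot chains travel between the modes, and the swaps carry their choice of mode down to $\beta=1$. For product targets this requires spacings in $\beta$ of order $d^{-1/2}$, \cite{ARR}, so the temperature schedule grows with the dimension.

Tawn and Roberts, \cite{TR}, observed that a swap which transports each state by a quantile-preserving map is accepted at any spacing. Their algorithm, QuanTA, approximates this map by a rescaling about the nearest mode. They proved that it gains at cold temperatures, but that its spacings on non-Gaussian product targets are still of order $d^{-1/2}$. More elaborate transformations have been built from non-equilibrium dynamics, \cite{BJ}, normalising flows, \cite{Inv}, and learned diffusions, \cite{APT}. It is natural to ask whether some transformation, perhaps a heavily trained one, improves this order on all smooth targets with well-conditioned modes.

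This paper shows that none does, if the move is exact, its trained parameters have polynomial size, and it makes a bounded number of value and gradient queries. There are three main results. They concern a random family of bimodal targets, chosen once the size budget is fixed, whose roughness $s$ is of order $\sqrt d$ for polynomial budgets. Theorem~\ref{thm:swap} shows that a move with $m$ queries exchanges modes across a spacing $\epsilon$ with probability at most $2\Phi(-s\epsilon/\sqrt m)+o(1)$. The training may use unlimited computation and may, for example, store the normalising constants at all the temperatures in use. Theorem~\ref{thm:relay} shows that the bound is attained for every fixed even $m$ when the family is built on a Gaussian mixture. There the efficiency curve of QuanTA, with its optimal rate of $0.234$, is the best possible among all these moves. Theorem~\ref{thm:run} extends the obstruction from single swaps to whole runs, reversible or not.

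The obstruction differs from the torpid mixing of \cite{WSH}, since here both modes have weight close to $1/2$ at every temperature. The closest lower bound is that of Ge, Lee and Lu, \cite{GLL}: estimating a log-concave normalising constant takes $d^{1-o(1)}$ queries. That cost is paid only once, so it places no limit on a trained sampler. Lower bounds for other broad classes of MCMC are known for subsampling with control variates, \cite{JPS}, exact minibatch methods, \cite{ZCD}, and multiproposal schemes, \cite{PZ}. The first two of these, like the present paper, compare targets that the algorithm cannot easily tell apart. Ceperley and Dewing, \cite{CD}, studied exact acceptance rules for energies observed with Gaussian noise. Here the energy is observed without error, and the work lies in showing that it acts as a noisy observation nonetheless.

Several tools are borrowed. The targets are built from the spherical spin glass, \cite{CS}. Adaptive matrix--vector queries are handled by Gaussian conditioning, as in lower bounds for linear algebra, \cite{SER,MMMW}. Training is removed by an entropy version of the presampling method from cryptography, \cite{Unruh,CDGS}.

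Section~\ref{sec:pt} recalls PT and QuanTA. Section~\ref{sec:targets} motivates and defines the targets, and Section~\ref{sec:relay} gives the move that attains the bound. Section~\ref{sec:theory} states the theorems, which Section~\ref{sec:examples} applies to particular schemes. The proofs are in the Appendix.

\section{Parallel Tempering with Transformations}\label{sec:pt}

The state is $x=(v,y)\in\R\times\R^d$. There are two modes, near $\mu_\pm=(\pm L,0)$. The \emph{label} $\sigma(x)$ is $+1$ if $v\ge0$ and $-1$ otherwise.

A \emph{schedule} is a list $\beta_1,\ldots,\beta_n\in(0,1]$ with $\beta_1=1$. Repetitions are allowed, so that populations of parallel schemes are included. PT targets
\[
\Pi(\mathbf x)\propto\exp\Big(-\sum_{j=1}^n\beta_jH(x_j)\Big).
\]
In a QuanTA swap, a point that passes from inverse temperature $\beta$ to $\beta'$ is sent to
\begin{equation}\label{eq:quanta}
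\mu_{\sigma(x)}+(\beta/\beta')^{1/2}\,(x-\mu_{\sigma(x)}).
\end{equation}
The proposal is rejected if this changes a label, and is otherwise given a Metropolis test.

For a general move the acceptance rate is uninformative, since a proposal that does nothing is always accepted. What matters is whether the modes are passed on. Let $\mathbf X\sim\Pi$, let $\mathbf X'$ be the state after the move, and let $S,S'\in\{\pm1\}^n$ be their label vectors. For $\beta_i>\beta_j$, define the \emph{exchange rate}
\[
a_{ij}=\Pb\big(S'\text{ is }S\text{ with entries }i,j\text{ interchanged}\;\big|\;S_i\ne S_j\big).
\]
For PT and QuanTA this is the acceptance rate given that the two chains occupy different modes. Following \cite{ARR,TR}, efficiency is measured by the expected squared jumping distance $(\beta_i-\beta_j)^2a_{ij}$.

\section{Targets with Rough Modes}\label{sec:targets}

\subsection{A Motivating Calculation}

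The following argument is heuristic. Raise the energy by $\vartheta$ on the bulk of one mode, and lower it by $\vartheta$ on the bulk of the other. The law of $S$ is then tilted by $e^{-\vartheta F(S)}$, where
\[
F(z)=\sum_{j=1}^n\beta_jz_j .
\]
An exchange across a spacing $\epsilon$ alters $F$ by $2\epsilon$. A move that is valid for every $\vartheta$ must therefore detect changes in $\vartheta$ of size $1/\epsilon$. Stored parameters cannot do this, because the move must stay valid when they are wrong. If $H$ has an unpredictable component of standard deviation $s$, then $m$ queries determine $\vartheta$ only to within $s/\sqrt m$. This suggests $\epsilon\lesssim\sqrt m/s$. The construction below achieves $s$ of order $\sqrt d$ with a small perturbation of the Hessian.

\subsection{The Target Family}

Fix $\kappa\ge1$ and $h\in(0,1/2]$. Let the \emph{budget} $B=B(d)$ satisfy $d\le B\le e^{\sqrt d}$, and put
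\begin{equation}\label{eq:par}
k=\Big\lceil C_0\frac{\log B}{\log d}\Big\rceil,\qquad s=\frac{c_0\sqrt d}{k\sqrt{\log k}},\qquad L=d^k .
\end{equation}
Here $C_0$ is a large absolute constant and $c_0=c_0(\kappa,h)\in(0,1]$ is small. Both are fixed in the Appendix. Throughout this range $s\to\infty$. If $B=d^b$ then $s$ is a constant multiple of $\sqrt d$.

Let the \emph{base} $V:\R^d\to\R$ be any smooth even function with $V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$. Let
\[
W(v)=-\log\big(e^{-(v-L)^2/2}+e^{-(v+L)^2/2}\big).
\]
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$.

\begin{definition}
An energy is \emph{admissible} if it has the form
\[
H(x)=W(v)+V(y)+\chi(|v|)\,U_{\sigma(x)}(y),
\]
where $U_\pm$ are smooth and even, vanish near $0$, and satisfy $|U_\pm|\le d$ and $\|\nabla^2U_\pm\|_{\rm op}\le h$.
\end{definition}

Thus the locations, heights and Hessians of the modes are known in advance. If $V(y)=|y|^2/2$ and $U_\pm=0$, the target is an equal mixture of two Gaussians.

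Let $D=d^k$. For a unit vector $u\in\R^d$ and a symmetric $D\times D$ matrix $M$, write
\[
\psi(u)=u^{\otimes k}\in\R^D,\qquad G_M(u)=\langle\psi(u),M\psi(u)\rangle .
\]
For a pair $A=(A_+,A_-)$ of such matrices, let $H_A$ be the energy above with
\[
U_\sigma(y)=s\,\chi(|y|/r_0)\,G_{A_\sigma}(y/|y|),\qquad r_0=\sqrt{d/(8\kappa)} .
\]
Let $\gamma$ be the law under which $A_\pm$ are independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. Under $\gamma$, each $G_{A_\sigma}(u)$ is $N(0,1)$.

\begin{proposition}\label{prop:typical}
For large $d$, with $\gamma$-probability at least $1-B^{-10}$, the energy $H_A$ is admissible and each label has weight $1/2+O(B^{-6})$ at every $\beta\in(0,1]$.
\end{proposition}

\begin{proof}
This follows from Lemmas~\ref{lem:norm} and~\ref{lem:weights} in the Appendix.
\end{proof}

\section{A Relay Version of QuanTA}\label{sec:relay}

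The following move spends more queries to cross a wider spacing. Like the tempered transitions of \cite{Neal}, it divides the change of temperature into small steps. Its purpose is to show that the bound below is sharp.

Fix $r\ge1$ and $\epsilon=\beta_i-\beta_j>0$. Put $b_l=\beta_i-l\epsilon/r$ for $0\le l\le r$, and suppose that the schedule contains several copies of each of $b_1,\ldots,b_{r-1}$.
\begin{itemize}
\item \textbf{Selection.} Do nothing unless $S_i=\zeta=-S_j$ for some $\zeta$ and both labels occur at every intermediate level. Otherwise select replicas $i$ and $j$, and the first replica of each label at each intermediate level.
\item \textbf{Proposal.} Using \eqref{eq:quanta}, move each selected point of label $\zeta$ from $b_l$ to $b_{l+1}$, and each of label $-\zeta$ from $b_l$ to $b_{l-1}$. At an intermediate level, an arriving point replaces the departing point with the same label.
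\item \textbf{Test.} Reject if a rescaling changed a label. Otherwise accept the proposal $\mathbf x'$ with probability $1\wedge\Pi(\mathbf x')/\Pi(\mathbf x)$.
\end{itemize}
For $r=1$ this is the QuanTA swap between different modes.

\begin{proposition}\label{prop:relay}
The relay move preserves $\Pi$ for every target.
\end{proposition}

\begin{proof}
The labels at intermediate levels are unchanged, so a second application selects the same replicas and undoes the first. The rescalings occur in reciprocal pairs. The proposal is therefore a volume-preserving involution on the set where the Metropolis test is reached.
\end{proof}

\section{Limits on Swap Moves in High Dimensions}\label{sec:theory}

\subsection{The Setup and Assumptions}

A \emph{query} at $x=(v,y)$ returns $H$ and $\nabla H$ at every point $(v',cy)$, $c>0$, with the same label as $x$. This is at least as informative as a single evaluation, so the impossibility results also hold for ordinary evaluations. A point and its image under \eqref{eq:quanta} cost one query together. Hence QuanTA uses two queries and the relay uses $2r$.

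\begin{definition}
A \emph{procedure} consists of a schedule with $n\le B$, an integer $1\le m\le B$, and a measurable randomised algorithm. The algorithm receives $\mathbf x=(x_1,\ldots,x_n)$, makes at most $m$ adaptive queries whatever the answers, and returns an output. It is an \emph{exact move} if its output is a new state and the resulting kernel preserves $\Pi$ for every admissible $H$. A \emph{library} is a collection of at most $2^B$ procedures.
\end{definition}

The members of a library represent the possible values of $B$ bits of parameters, and each may have its own schedule and its own $m$. The library is fixed before $A$ is drawn. The theorems then hold for all its members at once, so training may choose a member as an arbitrary function of $A$. Computation between queries is free. Reversibility is not assumed.

The symbols $\E_A$ and $\mathrm{Var}_A$ refer to a run on $H_A$ from $\mathbf X\sim\Pi$. The standard normal distribution function is $\Phi$. In Theorems~\ref{thm:swap} and~\ref{thm:run}, the $o(1)$ terms depend only on $d$, $\kappa$ and $h$.

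\subsection{Results and Interpretation}

\begin{theorem}[Bound for Trained Swap Moves]\label{thm:swap}
Fix a library of exact moves. With $\gamma$-probability $1-o(1)$, the following holds on $H_A$ for every move in the library and every pair $i,j$ with $\epsilon=\beta_i-\beta_j>0$. Writing $\ell=s\epsilon/\sqrt m$,
\begin{equation}\label{eq:main}
a_{ij}\le\min\big\{2\Phi(-\ell)+o(1),\;2e^{-\ell^2/2}+B^{-3}\big\}.
\end{equation}
Consequently the squared jumping distance per query satisfies
\begin{equation}\label{eq:esjd}
\frac{\epsilon^2a_{ij}}{m}\le\frac{c_*+o(1)}{s^2},\qquad c_*=\max_{\ell>0}2\ell^2\Phi(-\ell)\approx0.331 .
\end{equation}
\end{theorem}

The proof, completed in Section~\ref{sec:proofs}, has three stages. First, changing $A$ in a few directions is shown to have almost no effect on the mode weights. Second, when $A$ is known only through earlier queries, exactness is shown to force $s(F(S')-F(S))/\sqrt m$ to be a difference of two asymptotically standard normal variables. Third, arbitrary training is reduced to that situation.

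\begin{theorem}[Attainment]\label{thm:relay}
Let $V(y)=|y|^2/2$. Fix $\ell>0$ and an even $m=2r$. Let $\beta_i\in[1/2,1]$ be non-random and let $\beta_j=\beta_i-\ell\sqrt m/s$. Run the relay move with $\lceil\log d\rceil$ replicas at each intermediate level. Then $a_{ij}\to2\Phi(-\ell)$ in $\gamma$-probability as $d\to\infty$.
\end{theorem}

The proof is in Section~\ref{sec:proofrelay}.

\textit{Remark 1:} The maximum in \eqref{eq:esjd} occurs at $\ell\approx1.19$, where $2\Phi(-\ell)\approx0.234$. For the Gaussian base, QuanTA with centres $\mu_\pm$, tuned to this rate, attains \eqref{eq:esjd}. No member of the library beats it by a constant factor greater than one. This comparison counts queries as defined above, and charges none for within-temperature moves.

\textit{Remark 2:} If $m=o(d)$ and $B=d^b$, the exchange rate across any fixed spacing tends to zero. Larger budgets help only slowly. For $B=\exp(d^\alpha)$ with $0<\alpha\le1/2$, \eqref{eq:par} gives $s$ of order $d^{1/2-\alpha}\sqrt{\log d}$.

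\subsubsection{Whole Runs}

A bound on one swap leaves open whether many moves can cooperate, as they do in non-reversible PT, \cite{Syed}. However, a composition of exact moves is itself an exact move, with $m$ equal to the total number of queries.

\begin{theorem}[Bounds for Whole Runs]\label{thm:run}
Fix a library of procedures. With $\gamma$-probability $1-o(1)$, the following hold for every member.
\begin{enumerate}
\item[(a)] If it is an exact move, then
\[
\E_A\big[(F(S')-F(S))^2\big]\le(4+o(1))\,m/s^2 .
\]
\item[(b)] If it returns an estimate $\hat p\in[-1,1]$ of $\int\sigma\,d\pi$ with absolute bias at most $B^{-5}$ on every admissible target, then
\[
\mathrm{Var}_A(\hat p)\ge\frac{1-o(1)}{\sum_j\beta_j^2+m/s^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}.

\textit{Remark 3:} Part (b) applies to the average of the cold labels along a stationary run of exact moves. Since $\sigma$ has variance $1-o(1)$, the effective sample size is at most $(1+o(1))(\sum_j\beta_j^2+m/s^2)$. The first term reflects the stationary starting point, which is supplied free of charge. Each further effective sample costs at least about $s^2$ queries.

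\section{Examples}\label{sec:examples}

Take $B=d^b$ throughout this section.

\subsection{Learned Transformations}

Suppose that swaps use invertible maps described by $B$ bits in total, followed by a Metropolis test. Such a move is exact for every parameter value, and it evaluates $H$ at four points. Suppose that all consecutive exchange rates are at least a fixed $a_0\in(0,1)$. By Theorem~\ref{thm:swap}, passing from $\beta=1$ to some $\beta\le1/2$ then takes at least
\[
\frac{(1-o(1))\,s}{4\,\Phi^{-1}(1-a_0/2)}
\]
steps, which is of order $\sqrt d$. If instead each swap simulates paths using $m$ queries in all, as in \cite{BJ,APT}, at least order $\sqrt{d/m}$ steps are needed.

\subsection{The Need for a Size Restriction}

The targets have about $d^{2k}$ coefficients, which is more than the library can store. Some restriction of this kind is necessary. With high probability, $B^{O(1)}$ bits suffice to record a pair $\hat A$ within Frobenius distance $1/d$ of $A$, and then $|H_A-H_{\hat A}|\le s/d$. Swap using the exact coordinatewise conditional quantile maps between the tempered modes of $H_{\hat A}$. The Metropolis ratio is $e^{O(s/d)}$ times a ratio of mode weights. By Proposition~\ref{prop:typical}, the exchange rate tends to one at any spacing. The ideal transformation of \cite{TR} thus becomes available once the whole target can be stored.

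\section{Conclusion and Further Work}

For exact black-box moves of polynomial size, the $d^{-1/2}$ spacing found for QuanTA cannot in general be removed by a better transformation. On the targets constructed here, widening the spacing by a given factor costs the square of that factor in queries, with or without training.

The result concerns power-tempered distributions, first-order queries and a deterministic cap on their number. It does not exclude large gains on structured targets, such as products, whose transformations have short descriptions. It would be useful to extend Theorem~\ref{thm:swap} to learned annealing paths and to Hessian queries, and to find the exact memory at which the obstruction disappears.

\section{Appendix}

Throughout, $d$ is large. Unnumbered constants $c,C$, and those implied by $O(\cdot)$, may depend on $\kappa$ and $h$.

\begin{definition}
Put $\delta=B^{-5}$, $\eta=\delta/(4B)$ and $\rho=d^{-k/4}$. For $x=(v,y)$ write $u=y/|y|$ and $\omega(x)=\chi(|v|)\chi(|y|/r_0)$. Let
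\[
Z_{\beta,\sigma}=\int_{\sigma(x)=\sigma}e^{-\beta H(x)}dx,\qquad f_\beta=\log\frac{Z_{\beta,+}}{Z_{\beta,-}},
\]
and let $\pi_{\beta,\sigma}$ be the corresponding normalised law. For a schedule and $z\in\{\pm1\}^n$, put $Z_z=\prod_jZ_{\beta_j,z_j}$ and $Z=\sum_zZ_z$. For a pair of matrices $P=(P_+,P_-)$, write $JP=(P_+,-P_-)$.
\end{definition}

The proof of Lemma~\ref{lem:train} makes at most $N=B^{C_2}$ matrix--vector queries, where $C_2\ge1$ is absolute and does not depend on $C_0$. Since $D=\rho^{-4}\ge B^{C_0}$, the constant $C_0$ can be fixed so that
\begin{equation}\label{eq:C0}
k\ge6,\qquad D>N+B,\qquad\rho\le B^{-16},\qquad2B^2\rho\sqrt N\le\delta .
\end{equation}
Note also that $k\log d=O(\sqrt d)$ and $1\le s^2\le d/36$.

\subsection{Properties of the Targets}

For orthonormal $u,e\in\R^d$ and $j\in\{0,1,2\}$, define the linear functional
\[
\lambda_{j,u,e}(M)=k^{-j/2}\,\partial_\theta^j\,G_M(u\cos\theta+e\sin\theta)\big|_{\theta=0}.
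\]
Let $\|A\|_*$ be the supremum of $|\lambda_{j,u,e}(A_\sigma)|$ over $j,u,e,\sigma$. This is a seminorm.

\begin{lemma}[Size of the Perturbation]\label{lem:norm}
Let $R=C_1\sqrt{d\log k}$ for a suitable absolute $C_1\ge6$.
\begin{enumerate}
\item[(i)] Each $\lambda_{j,u,e}(M)$ is determined by two products of $M$ with vectors, and $|\lambda_{j,u,e}(M)|\le6\|M\|_{\rm op}$.
\item[(ii)] $\gamma(\|A\|_*>R)\le e^{-d}$.
\item[(iii)] If $c_0$ is small enough, $H_A$ is admissible whenever $\|A\|_*\le5R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_\theta=\psi(u\cos\theta+e\sin\theta)$. Differentiating $\langle\psi_\theta,\psi_{\theta'}\rangle=\cos^k(\theta-\theta')$ gives $|\psi'|^2=k$ and $|\psi''|^2=3k^2-2k$. The first two derivatives of $G_M$ along the circle are $2\langle\psi',M\psi\rangle$ and $2\langle\psi'',M\psi\rangle+2\langle\psi',M\psi'\rangle$. This proves (i).

If a planar rotation is applied to $(u,e)$, then $\lambda_{j,u,e}(A_\sigma)$ is a trigonometric polynomial of degree at most $2k$ in the angle. By Bernstein's inequality its derivative is at most $2k\|A\|_*$ in absolute value. Two orthonormal pairs at distance $\varepsilon$ differ by two planar rotations through angles $O(\varepsilon)$. Hence $\|A\|_*$ is at most twice the maximum over a fixed net of $(Ck)^{2d}$ pairs, with $C$ absolute. By (i), each functional is centred Gaussian with variance at most $36$. A union bound gives (ii).

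On any plane through the origin, $U_\sigma$ has the polar form $s\chi(r/r_0)g(\theta)$, where $|g|,|g'|,|g''|\le k\|A\|_*$. It vanishes for $r\le r_0/2$. Therefore
\[
\|\nabla^2U_\sigma\|_{\rm op}\le Csk\|A\|_*/r_0^2\le Cc_0,\qquad|U_\sigma|\le5sR\le5C_1c_0d .
\]
Since $U_\sigma$ is smooth and even, (iii) follows.
\end{proof}

Let $\tilde Z_{\beta,\sigma}$, $\tilde\pi_{\beta,\sigma}$ and $\tilde f_\beta$ be defined with $\chi(|v|)$ replaced by $1$. Under $\tilde\pi_{\beta,\sigma}$ the coordinates $v$ and $y$ are independent. Moreover $\sqrt\beta\,y$ has density proportional to $e^{-\phi}$, where $\phi$ is even and
\begin{equation}\label{eq:phi}
\tfrac12I\preceq\nabla^2\phi\preceq2\kappa I .
\end{equation}

\begin{lemma}[Spread of a Mode]\label{lem:spread}
Let $H$ be admissible and $\beta\in(0,1]$. Then $Z_{\beta,\sigma}/\tilde Z_{\beta,\sigma}=1+O(1/L)$, and $\pi_{\beta,\sigma}$ is within $O(1/L)$ of $\tilde\pi_{\beta,\sigma}$ in total variation. Under $\pi_{\beta,\sigma}$,
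\[
\Pb\big(|v|\le1\text{ or }\sqrt\beta|y|\le r_0\big)\le\rho,\qquad\big\|\E[\psi(u)\psi(u)^{\sf T}]\big\|_F\le\rho .
\]
\end{lemma}

\begin{proof}
The two unnormalised densities agree off the slab $|v|\le1$. On it they differ by a factor of at most $e^{\beta d}$, and $W\ge(L-1)^2/2-\log2$. Also $\int_0^\infty e^{-\beta W}\ge\beta^{-1/2}$. So for either density, the mass of the slab divided by $\tilde Z_{\beta,\sigma}$ is at most $\sqrt\beta\,e^{-\beta L^2/4}\le1/L$. This gives the first two claims.

Let $\tilde y$ have density proportional to $e^{-\phi}$. Integration by parts gives $d=\E\langle\tilde y,\nabla\phi(\tilde y)\rangle\le2\kappa\E|\tilde y|^2$, so $\E|\tilde y|^2\ge4r_0^2$. By strong log-concavity, $1$-Lipschitz functions of $\tilde y$ are sub-Gaussian about their means with variance parameter $2$, \cite[Chapter 5]{BGL}. Hence $\Pb(|\tilde y|\le r_0)\le e^{-cd}$. Since $\tilde y$ is centred, $\E\langle\tilde y,e\rangle^{2k}\le(Ck)^k$ for each unit $e$. Thus under $\pi_{\beta,\sigma}$,
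\[
\E\langle u,e\rangle^{2k}\le(Ck/d)^k+e^{-cd}+C/L\le\rho^2,
\]
using $k\log d=O(\sqrt d)$. The last two terms also bound the stated probability. Finally, $\|\E[\psi\psi^{\sf T}]\|_F^2=\E\langle u,u'\rangle^{2k}$ for an independent copy $u'$.
\end{proof}

\begin{lemma}[Mode Weights]\label{lem:weights}
Let $\|A\|_*\le4R$ and $|\tau|\le\sqrt d$. Let $P_\pm$ and $I-Q_\pm$ be orthogonal projections of rank at most $N$. Then for all $\beta\in(0,1]$ and both $\sigma$,
\begin{align}
\big|\log Z_{\beta,\sigma}(A-\tau JP)-\log Z_{\beta,\sigma}(A)\big|&\le\delta/B,\label{eq:low}\\
\big|\log Z_{\beta,\sigma}(A+\tau JQ)-\log Z_{\beta,\sigma}(A)+\sigma\beta s\tau\big|&\le\delta/B.\label{eq:high}
\end{align}
Furthermore,
\begin{equation}\label{eq:typ}
\gamma\Big(\|A\|_*\le R\text{ and }\sup_{0<\beta\le1}|f_\beta|\le\eta\Big)\ge1-\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:norm}(i), the segments from $A$ to the two perturbed pairs stay in $\{\|\cdot\|_*\le5R\}$. On this set
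\[
\nabla_{A_\sigma}\log Z_{\beta,\sigma}=-\beta s\,\Sigma,\qquad\Sigma=\E_{\pi_{\beta,\sigma}}[\omega\,\psi\psi^{\sf T}].
\]
Lemma~\ref{lem:spread} gives $\|\Sigma\|_F\le\rho$ and $1-\rho\le\operatorname{tr}\Sigma\le1$. Hence $|\langle\Sigma,P_\sigma\rangle|$ and $|\langle\Sigma,Q_\sigma\rangle-1|$ are at most $2\rho\sqrt N$. Integrating along the segments, and using $s|\tau|\le B$ and \eqref{eq:C0}, proves \eqref{eq:low} and \eqref{eq:high}.

Condition $\gamma$ on the convex set $\{\|A\|_*\le R\}$. The conditioned law satisfies the Poincar\'e inequality with constant $1$, \cite{BL}. By symmetry $f_\beta$ has mean zero, so $\E f_\beta^2\le2s^2\rho^2$.

It remains to make this uniform in $\beta$. Since $|U_\pm|\le d$, one has $|f_\beta|\le2\beta d$, which handles $\beta\le\eta/(2d)$. By convexity, $0\le V+U_\sigma\le\langle y,\nabla(V+U_\sigma)\rangle$, and the right side has mean $d/\beta$ under $\tilde\pi_{\beta,\sigma}$. So $\tilde f_\beta$ is $d$-Lipschitz in $\log\beta$, and $f_\beta=\tilde f_\beta+O(1/L)$. It therefore suffices that $|f_\beta|\le\eta/2$ on a grid in $[\eta/(2d),1]$ of logarithmic mesh $\eta/(4d)$. Such a grid needs at most $B^8$ points. By Chebyshev's inequality the failure probability is at most $128B^{21}\rho^2\le\delta^2/2$. Lemma~\ref{lem:norm}(ii) completes the proof.
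\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
For any schedule with $n\le B$ there is an algorithm making at most $B^{C_3}$ queries, with $C_3$ absolute, that does the following on every admissible target. It returns estimates $\hat f_j$ with $\max_j|\hat f_j-f_{\beta_j}|\le\eta$, except with probability $\delta^2$. It also returns a state whose law is within $\delta$ of $\Pi$ in total variation.
\end{lemma}

\begin{proof}
Two published results are used. Suppose that $\phi$ satisfies \eqref{eq:phi} and has a known minimiser. With a number of value and gradient queries polynomial in $d$, $\kappa$ and $1/\varepsilon$, one can sample from the density proportional to $e^{-\phi}$ to total variation error $\varepsilon$, \cite{Dal}. With polynomially many such queries one can also estimate $\int e^{-\phi}$ to relative error $\varepsilon$ with probability $3/4$, \cite[Theorem 1.1]{GLL}.

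Apply these with $\varepsilon=\delta^3$ to the $y$-marginal of each $\tilde\pi_{\beta_j,\sigma}$, taking the median of $O(\log B)$ estimates. Draw the labels from the estimated weights, then $v$ from its known law and $y$ from the sampler. By Lemma~\ref{lem:spread}, passing from $\tilde\pi$ to $\pi$ adds an error of only $O(1/L)$ per replica. On other targets, stop the algorithm when it reaches the query limit.
\end{proof}

\subsection{A Conservation Law}

A query to $H_A$ at $x$ is determined by the single product $A_{\sigma(x)}\psi(u)$, because the gradient of $G_M$ is $2(\partial\psi)^{\sf T}M\psi$. Procedures may therefore be regarded as making arbitrary matrix--vector queries $(\sigma,q)\mapsto A_\sigma q$.

A \emph{Gaussian model} is a law of the form
\[
A_\sigma=M_\sigma+Q_\sigma\tilde A_\sigma Q_\sigma,\qquad\tilde A\sim\gamma,
\]
where $Q_\pm$ are fixed orthogonal projections of corank at most $N$, and $M_\pm$ are fixed symmetric matrices with $Q_\sigma M_\sigma Q_\sigma=0$. Let $q$ be a unit vector in the range of $Q_\sigma$, and put $Q'=Q_\sigma-qq^{\sf T}$. By rotation invariance,
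\begin{equation}\label{eq:blocks}
\langle q,A_\sigma q\rangle\sim N(0,1),\qquad Q'A_\sigma q,\qquad Q'A_\sigma Q'
\end{equation}
are independent. The query $(\sigma,q)$ reveals exactly the first two. By induction, the law of $A\sim\gamma$ given the transcript of at most $N$ adaptive queries is a Gaussian model.

In this subsection $\E$ averages over $A$ from a Gaussian model, and over a run on $H_A$ from $\mathbf X\sim\Pi$. Write $A^\tau=A+\tau JQ$ and $\mathcal G=\{\|A\|_*\le3R\}$.

\begin{lemma}[Change of Measure]\label{lem:com}
For every Gaussian model and procedure there is a real random variable $\Xi$ with the following property. For all $|\tau|\le\sqrt d$, and all functions $\varphi\ge0$ of the initial state and the output,
\[
e^{-\delta}\,T_{2R}\le\E\big[\1_{\mathcal G}\,\varphi\,e^{\tau\Xi-m\tau^2/2}\big]\le e^{\delta}\,T_{4R},
\]
where
\[
T_r=\E\Big[\1_{\{\|A\|_*\le r\}}\frac{Z(A^\tau)}{Z(A)}\,\E_{A^\tau}\varphi\Big].
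\]
\end{lemma}

\begin{proof}
Fix the initial state $\mathbf x$ and the random seed. On the kernel of $Q_\sigma$, both $A_\sigma$ and $A^\tau_\sigma$ act as $M_\sigma$. After Gram--Schmidt orthogonalisation and padding, the procedure can thus be taken to make exactly $m$ queries $(\varsigma_l,q_l)$. Each $q_l$ is a unit vector in the range of $Q_{\varsigma_l}$, orthogonal to the earlier queries with the same label. Let $P_\sigma$ project onto the span of the queries with label $\sigma$, and put $\xi_l=\varsigma_l\langle q_l,A_{\varsigma_l}q_l\rangle$.

Compare the run on $A^\tau$ with the run on $A$. In \eqref{eq:blocks}, the shift $\sigma\tau Q_\sigma$ adds $\sigma\tau$ to the first block, nothing to the second, and $\sigma\tau Q'$ to the third. Induction over the queries gives two facts.
\begin{itemize}
\item The likelihood ratio between the two transcript laws is $\exp(\tau\sum_l\xi_l-m\tau^2/2)$.
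\item The law of $A^\tau$, given that its run has a certain transcript, is the law of $A+\tau J(Q-P)$ given that the run on $A$ has that transcript.
\end{itemize}
Let $O(A)$ denote the output, which is a function of the transcript. Then for $\Psi\ge0$, with expectations over $A$ alone,
\begin{equation}\label{eq:gir}
\E\,\Psi\big(A^\tau,O(A^\tau)\big)=\E\Big[\Psi\big(A+\tau J(Q-P),O(A)\big)\,e^{\tau\sum_l\xi_l-m\tau^2/2}\Big].
\end{equation}
Adding $\tau J(Q-P)$ to $A$ increases $H_A(x)$ by $\tau\,\Delta(x)$, where
\[
\Delta(x)=s\,\sigma(x)\,\omega(x)\,\big|(Q_{\sigma(x)}-P_{\sigma(x)})\psi(u)\big|^2 .
\]
Define
\[
\Xi=\sum_{l=1}^m\xi_l-\sum_{j=1}^n\beta_j\Delta(x_j),
\]
which does not depend on $\tau$. In \eqref{eq:gir} take
\[
\Psi(A',O)=\frac{\1_{\{\|A'-\tau JQ\|_*\le r\}}}{Z(A'-\tau JQ)}\;e^{-\sum_j\beta_jH_{A'}(x_j)}\,\varphi(\mathbf x,O).
\]
Integrating over the seed, and over $\mathbf x$ with respect to Lebesgue measure, gives
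\[
T_r=\E\Big[\1_{\{\|A-\tau JP\|_*\le r\}}\frac{Z(A)}{Z(A-\tau JP)}\,\varphi\,e^{\tau\Xi-m\tau^2/2}\Big].
\]
Since $\|\tau JP\|_*\le R$, the event in the indicator is contained in $\mathcal G$ when $r=2R$, and contains $\mathcal G$ when $r=4R$. On $\mathcal G$ the ratio lies in $[e^{-\delta},e^\delta]$ by \eqref{eq:low}, which holds for all $P$ simultaneously.
\end{proof}

Call a Gaussian model \emph{regular} for a schedule if, with probability at least $1-\delta$,
\begin{equation}\label{eq:reg}
\|A\|_*\le2R\quad\text{and}\quad\max_j|f_{\beta_j}(A)|\le\delta/B .
\end{equation}
When \eqref{eq:reg} holds, each label vector has probability $2^{-n}e^{O(\delta)}$.

\begin{lemma}[Conservation Law]\label{lem:cons}
For an exact move in a regular model, put
\[
Y=\frac{\Xi+sF(S)}{\sqrt m},\qquad Y'=\frac{\Xi+sF(S')}{\sqrt m}.
\]
Then for all $\mathcal S\subseteq\{\pm1\}^n$ and $|t|\le\sqrt d$,
\[
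\E\big[\1_{\mathcal G}\1_{\{S'\in\mathcal S\}}e^{tY'}\big]=e^{t^2/2}\big(2^{-n}|\mathcal S|+O(\delta)\big).
\]
The same holds for $(S,Y)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:com} with $\tau=t/\sqrt m$ and $\varphi=\1_{\{S'\in\mathcal S\}}e^{s\tau F(S')}$. If $\|A\|_*\le4R$ then $H_{A^\tau}$ is admissible, so the move preserves its tempered law. By \eqref{eq:high},
\[
\frac{Z(A^\tau)}{Z(A)}\E_{A^\tau}\varphi=\sum_{z\in\mathcal S}e^{s\tau F(z)}\frac{Z_z(A^\tau)}{Z(A)}=e^{O(\delta)}\sum_{z\in\mathcal S}\frac{Z_z(A)}{Z(A)}.
\]
The last sum is at most $1$, and equals $2^{-n}|\mathcal S|+O(\delta)$ under \eqref{eq:reg}. Hence both $T_{2R}$ and $T_{4R}$ equal $2^{-n}|\mathcal S|+O(\delta)$. The argument for $(S,Y)$ is identical.
\end{proof}

\subsection{Removing the Training}

\begin{lemma}[Transfer to Trained Procedures]\label{lem:train}
Consider at most $e^{2B}-1$ procedures, indexed by $w$. For each, let $\varphi_w\in[-1,1]$ be a function of the initial state and the output. Suppose that $\E\varphi_w\le0$ in every Gaussian model that is regular for the schedule of $w$. Then
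\[
\gamma\big(\max_w\E_A\varphi_w>B^{-4}\big)=O(1/B).
\]
\end{lemma}

\begin{proof}
Add a procedure with $\varphi=0$, and let $w(A)$ be the first maximiser of $\E_A\varphi_w$. The maximum is now non-negative. By Markov's inequality it suffices to show that its mean under $\gamma$ is $O(\delta)$.

\emph{The experiment.} For given $w$, define a sequence of rounds, each using fresh randomness. At the start of a round, let $(M,Q)$ be the Gaussian model obtained by conditioning $\gamma$ on the queries and answers so far. The round has three steps.
\begin{enumerate}
\item If $\|M\|_*>R$, choose one of the functionals defining the seminorm, with a sign, such that $\lambda(M)>R$. Evaluate $\lambda(A)$, and raise a flag if $\lambda(A)>R$.
\item Run the algorithm of Lemma~\ref{lem:sim} for the schedule of $w$. Raise a flag if some $|\hat f_j|>2\eta$.
\item Run procedure $w$ from the state returned in step 2, and record $\varphi_w$.
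\end{enumerate}
The functional in step 1 is taken from a countable dense family, so the choice is measurable. Perform $K=\lceil B\delta^{-4}\rceil$ rounds. They use at most $K(2+B^{C_3}+B)$ queries, and this fixes $C_2$.

\emph{One round is nearly Gaussian.} Let $p_w=\gamma(w(A)=w)$, and let $\gamma_w$ be $\gamma$ conditioned on this event. Its relative entropy with respect to $\gamma$ is $\log(1/p_w)$. By data processing, this also bounds the relative entropy between the transcripts of experiment $w$ under $\gamma_w$ and under $\gamma$, with the random seeds included. Moreover $\sum_wp_w\log(1/p_w)\le2B$.

Apply the chain rule over the $K$ rounds and average over $w$. This yields a round $i$ for which the following two laws have relative entropy at most $2B/K\le2\delta^4$.
\begin{itemize}
\item \emph{True law.} Draw $A\sim\gamma$ and set $w=w(A)$. Record $w$ and the first $i$ rounds.
\item \emph{Resampled law.} Do the same for $i-1$ rounds. Then redraw $A$ from the current model $(M,Q)$, keep $w$, and run round $i$.
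\end{itemize}
By Pinsker's inequality they are within $\delta^2$ in total variation.

\emph{The model is usually regular.} Under the true law, round $i$ raises a flag with probability at most $2\delta^2$, by \eqref{eq:typ} and Lemma~\ref{lem:sim}. Under the resampled law the probability is therefore at most $3\delta^2$.

Work now under the resampled law. Given the past, $\lambda(A)-\lambda(M)$ is symmetric about zero. So step 1 raises a flag with probability at least $1/2$ whenever $\|M\|_*>R$, and thus $\Pb(\|M\|_*>R)\le6\delta^2$. Next, $A-M$ is an orthogonal projection of a draw from $\gamma$. By Anderson's inequality, \cite{And}, adding an independent term to a centred Gaussian cannot increase the probability of a symmetric convex set. Hence $\Pb(\|A-M\|_*>R)\le e^{-d}$, and $\Pb(\|A\|_*>2R)\le7\delta^2$.

If $\|A\|_*\le2R$, the estimates in step 2 are accurate except with probability $\delta^2$. If they are accurate and no flag is raised, then $\max_j|f_{\beta_j}|\le3\eta$. So \eqref{eq:reg} fails with probability at most $11\delta^2$. By Markov's inequality, $(M,Q)$ is regular with probability at least $1-11\delta$.

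\emph{Conclusion.} In a regular model the recorded value has mean at most $O(\delta)$, by the hypothesis and Lemma~\ref{lem:sim}. Its mean is thus at most $O(\delta)$ under the resampled law, and hence under the true law. Under the true law, this mean is within $O(\delta)$ of $\int\max_w\E_A\varphi_w\,d\gamma$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:swap} and~\ref{thm:run}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Work first in a regular model. Let $\mathcal E$ be the event that $S_i\ne S_j$ and $S'$ is $S$ with these entries interchanged. On $\mathcal E$ one has $F(S)-F(S')=2\epsilon S_i$ and $S_i'=-S_i$, so
\[
S_iY+S_i'Y'=2\ell .
\]
Thus $\mathcal E\cap\mathcal G$ is covered by the four events
\[
\mathcal G\cap\{S_i=\zeta=-S_j,\ \zeta Y\ge\ell\},\qquad\mathcal G\cap\{S'_i=\zeta=-S'_j,\ \zeta Y'\ge\ell\},\qquad\zeta=\pm1 .
\]
Since $\ell\le\sqrt d$, Lemma~\ref{lem:cons} with $t=\zeta\ell$ bounds the probability of each by $(1/4+O(\delta))e^{-\ell^2/2}$.

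The lemma also shows that the law of $Y$, restricted to $\mathcal G\cap\{S_i=\zeta=-S_j\}$, has moment generating function tending to $e^{t^2/2}/4$. This holds along every sequence of regular models and moves. By the continuity theorem these measures converge weakly to $\frac14N(0,1)$, so their distribution functions converge uniformly. The same is true for $Y'$. As the sequence was arbitrary, there is a deterministic $\alpha_d\to0$ such that in every regular model
\[
\Pb(\mathcal E)\le p_0:=\min\big\{1,\ \Phi(-\ell)+\alpha_d,\ e^{-\ell^2/2}+C\delta\big\}.
\]

Apply Lemma~\ref{lem:train} with $\varphi=\1_{\mathcal E}-p_0$, indexing over the at most $B^22^B$ choices of a move and a pair. With $\gamma$-probability $1-o(1)$, every choice has $\E_A\1_{\mathcal E}\le p_0+B^{-4}$. On the event in \eqref{eq:typ}, $S_i\ne S_j$ has probability $1/2+O(\delta)$. Dividing gives \eqref{eq:main}.

For \eqref{eq:esjd}, note that $s^2\epsilon^2a_{ij}/m=\ell^2a_{ij}$ and $\ell^2\le B$. Use the first bound in \eqref{eq:main} when $\ell\le4$, and the second when $\ell>4$.
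\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
(a) In a regular model, Lemma~\ref{lem:cons} and the Cauchy--Schwarz inequality give
\[
\E\big[\1_{\mathcal G}\cosh\big(t(Y'-Y)/2\big)\big]\le e^{t^2/2}(1+O(\delta)).
\]
Take $t=\delta^{1/4}$, and use $\cosh a\ge1+a^2/2$ and $\Pb(\mathcal G)\ge1-\delta$. This gives $\E[\1_{\mathcal G}(Y'-Y)^2]\le4+O(\sqrt\delta)$. Since $|F|\le B$ and $m/s^2\ge1/B$, it follows that
\[
\E\big[(F(S')-F(S))^2\big]\le(4+C/B)\,m/s^2 .
\]
Apply Lemma~\ref{lem:train} with
\[
\varphi=\frac{(F(S')-F(S))^2-(4+C/B)m/s^2}{4B^2}.
\]
The resulting additive error is $4B^{-2}=o(m/s^2)$.

(b) This follows the Chapman--Robbins argument, \cite{CR}. Put
\[
\mathcal I=\sum_j\beta_j^2+\frac m{s^2}\in[1,2B],\qquad\vartheta=\frac1B,\qquad\tau=\frac\vartheta s,\qquad g(\vartheta)=\prod_j\cosh(\beta_j\vartheta).
\]
Work in a regular model. By \eqref{eq:high}, if $\|A\|_*\le4R$ then
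\[
Z(A^\tau)/Z(A)=e^{O(\delta)}\E_Ae^{-\vartheta F(S)}=O(1).
\]
Under \eqref{eq:reg} this ratio equals $g(\vartheta)+O(\delta)$. The same statements hold with $2\tau$ and $2\vartheta$. The quantity being estimated is $\tanh(f_1/2)$. Under \eqref{eq:reg}, it is $O(\delta)$ at $A$ and $-\tanh\vartheta+O(\delta)$ at $A^\tau$.

Let $\Lambda=\1_{\mathcal G}e^{\tau\Xi-m\tau^2/2}/g(\vartheta)$. The bias assumption and Lemma~\ref{lem:com}, with $\varphi=1$ and $\varphi=1+\hat p$, give
\[
\E\hat p=O(\delta),\qquad\E\Lambda=1+O(\delta),\qquad\E[\hat p\Lambda]=-\tanh\vartheta+O(\delta).
\]
Since $\cosh2a/\cosh^2a=1+\tanh^2a\le e^{a^2}$, the same lemma at $2\tau$ gives
\[
\E\Lambda^2=e^{m\tau^2}\,\frac{g(2\vartheta)+O(\delta)}{g(\vartheta)^2}\le e^{\vartheta^2\mathcal I}+O(\delta).
\]
Applying the Cauchy--Schwarz inequality to $\E[\hat p(\Lambda-1)]$ yields
\[
\E\hat p^2\ge\frac{(\tanh\vartheta-C\delta)^2}{e^{\vartheta^2\mathcal I}-1+C\delta}\ge\frac{1-C/B}{\mathcal I}.
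\]
Now use Lemma~\ref{lem:train} with $\varphi=(1-C/B)/\mathcal I-\hat p^2$. The error $B^{-4}$ is $o(1/\mathcal I)$. On the event in \eqref{eq:typ}, $\E_A\hat p=O(\delta)$, so the bound passes from the second moment to the variance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}\label{sec:proofrelay}

\begin{lemma}[Asymptotic Gaussianity]\label{lem:clt}
Let $b=b(d)\in(0,1]$ and $G=G_{A_\sigma}$. Given $A$, let $u$ have density proportional to $e^{-bsG(u)}$ on the sphere. Then the law of $G(u)+bs$ converges weakly to $N(0,1)$, in $\gamma$-probability.
\end{lemma}

\begin{proof}
This is a standard second moment calculation. With $du$ the uniform probability measure, put $\Gamma(a)=\int e^{-aG(u)-a^2/2}du$ for $|a|\le2s$. The covariance of $G$ is $\langle u,u'\rangle^{2k}$. So $\Gamma(a)$ has mean $1$ and second moment $\int e^{a^2u_1^{2k}}du$.

Since $a^2\le d/8$, the exponent is at most $d\,u_1^4/8$, which tends to zero in probability. The even moments of $\sqrt d\,u_1$ are at most those of $N(0,1)$. Hence the squared integrand has integral at most $\int e^{d\,u_1^2/4}du\le\sqrt2$. By uniform integrability, $\Gamma(a)\to1$ in $L^2(\gamma)$.

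For fixed $t$, the moment generating function of $G(u)+bs$ is $e^{t^2/2}\,\Gamma(bs-t)/\Gamma(bs)$, which therefore tends to $e^{t^2/2}$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
By Proposition~\ref{prop:typical}, both labels occur at every intermediate level with probability $1-o(1)$. Condition on the labels, with $S_i=\zeta=-S_j$. The selected points are then independent, with laws $\pi_{b_l,\pm}$, and every $b_l$ is at least $1/4$.

By Lemma~\ref{lem:spread}, with probability $1-o(1)$ each selected point has $\sqrt{b_l}|y|\ge r_0$ and $|v-\sigma L|\le L/8$. Then both cut-offs equal $1$ before and after rescaling, no label changes, and $W(v)=(v-\sigma L)^2/2+o(1)$ at both points. The quadratic terms cancel from the Metropolis ratio, and rescaling preserves the direction of $y$. The logarithm of the ratio is therefore
\[
\frac{s\epsilon}{r}\Big[\sum_{l=0}^{r-1}G_{A_\zeta}(u_l)-\sum_{l=1}^{r}G_{A_{-\zeta}}(u_l')\Big]+o(1),
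\]
where $u_l$ and $u_l'$ are the directions of the selected points at level $b_l$.

Given $|v|\ge1$ and $|y|\ge r_0$, each direction has exactly the law in Lemma~\ref{lem:clt}. The bracket is thus asymptotically normal, with mean $-s(b_0-b_r)=-s\epsilon$ and variance $2r$. Since $s\epsilon=\ell\sqrt{2r}$, the logarithm of the ratio converges in law to $N(-2\ell^2,4\ell^2)$. For a variable $T$ with this law, $\E[1\wedge e^T]=2\Phi(-\ell)$.
\end{proof}

\end{document}
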